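# Curvature Limits Statistic Recovery in Variational Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational inference (VI) recovers the symmetry-determined statistics of a target when its minimiser is unique. In Euclidean space, strong log-concavity of the target secures this. We determine how far a convexity assumption can replace uniqueness on curved spaces, for the reverse Kullback–Leibler divergence and targets proportional to $e^{-V}$. First, on the $n$-dimensional sphere or hyperbolic space, of curvature $K=\pm1$, every von Mises–Fisher minimiser inherits every isometric symmetry of the target once $\nabla^2V\succeq-nK$. On the sphere, this constant is optimal to within $2+1/n$. Second, recovery of the axis of a rotationally symmetric target survives until $\nabla^2V\succeq-(1+o(1))\sqrt{2/\pi}\,n^{3/2}$ and no further. Just beyond this threshold, an explicit target has all its minimisers perpendicular to the axis. Third, on hyperbolic space, VI can miss the mean of an even, $m$-strongly log-concave target. The worst-case error is exactly the largest root of $mt=n\tanh t$.

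## 1 Introduction

Many probability distributions of interest are known only up to a normalising constant. Variational inference replaces such a target by its closest member in a tractable family (Blei et al., 2017). The family rarely contains the target, so one needs to know which features of the target survive the approximation.

Marks, Paccagnan and van der Wilk (2026) give a general answer in terms of symmetry. If the target is invariant under a group that preserves the family, then a unique minimiser is invariant too, and it recovers the statistics that the group determines. Their new application is on the sphere, where a von Mises–Fisher (vMF) approximation recovers the axis of a rotationally symmetric target.

Uniqueness, however, is a property of the solution, and it is hard to check from the target. In Euclidean location–scale families one can assume instead that the target is strongly log-concave. No such condition was known for the vMF family, and on the sphere the only log-concave positive density is the constant one. We therefore ask:

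> *How much convexity does a symmetric target need on a curved space for every variational minimiser to recover its statistics?*

**Main contributions**

1. We prove that on the sphere and on hyperbolic space, the bound $\nabla^2V\succeq-nK$ can replace uniqueness for every group of isometries (Theorem 3.4).
2. On the sphere, we show that this bound cannot be relaxed by more than $2+1/n$ (Proposition 4.1). For the axis statistic of Marks et al., we locate the threshold at $\sqrt{2/\pi}\,n^{3/2}$ and construct an asymptotically extremal target (Theorem 4.2).
3. On hyperbolic space, we construct even, strongly log-concave targets whose mean VI misses. We compute the worst-case error exactly, in every dimension $n\ge2$ and for three standard families (Theorem 5.1).

All results concern the reverse KL divergence, with both location and concentration optimised.

## 2 Related work

Margossian and Saul (2025) proved that location–scale VI in $\mathbb R^n$ recovers the mean of an even, somewhere-strictly log-concave target. Margossian, Rankin and Saul (2025) treat unimodal elliptical targets under general $f$-divergences. Zellinger and Vergari (2026) treat multimodal targets under mass-covering divergences. The last two papers compare points with their reflections, as we do in one step of Lemma 3.2. All these results are Euclidean. Berthet et al. (2026) allow manifolds and general Lie groups, and identify the directions in which symmetry makes the gradient of the objective vanish. This does not decide whether a symmetric stationary point is a minimiser.

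In spectral geometry, it is known that convex sets in negative curvature can have narrow necks. Bourni et al. (2022) and Khan and Nguyen (2022) used such necks to make the fundamental gap small. Our hyperbolic example borrows this idea.

The closest work is that of Marks et al. (2026). Their Theorem 3.1 and Corollary 5.3 assume a unique minimiser. They also show by example that the axis can be missed when the vMF concentration is held fixed. That example can be made arbitrarily close to uniform, so no positive threshold exists at fixed concentration. We study the full family of their corollary, and show that optimising the concentration creates a threshold that grows with the dimension.

## 3 A curvature condition for statistic recovery

Let $n\ge2$. Let $\mathcal X$ be the unit sphere $\mathbb S^n\subset\mathbb R^{n+1}$, with $K=1$, or the hyperboloid
$$\mathbb H^n=\{x:x_0^2-x_1^2-\dots-x_n^2=1,\ x_0>0\},$$
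with $K=-1$. Thus $n=d-1$ in the notation of Marks et al. Write $(\operatorname{sn},\operatorname{cs})$ for $(\sin,\cos)$ on $\mathbb S^n$ and for $(\sinh,\cosh)$ on $\mathbb H^n$. Densities and integrals over $\mathcal X$ refer to Riemannian volume.

We consider families $\{\mathbb Q_{\nu,\kappa}:\nu\in\mathcal X,\ \kappa>0\}$ with densities $q(r)\propto e^{-w(r)}$, where $r=\operatorname{dist}(\nu,x)$.

| Space | Family | $w(r)$ |
|---|---|---|
| $\mathbb S^n$ | vMF | $-\kappa\cos r$ |
| $\mathbb H^n$ | hyperbolic vMF (Jensen, 1981) | $\kappa(\cosh r-1)$ |
| $\mathbb H^n$ | Riemannian normal (as in Mathieu et al., 2019) | $\kappa r^2/2$ |
| $\mathbb H^n$ | isotropic wrapped normal (Nagano et al., 2019) | $\kappa r^2/2+(n-1)\log(\sinh r/r)$ |

A *minimiser* is a global minimiser of $\mathcal L(\nu,\kappa)=\mathrm{KL}(\mathbb Q_{\nu,\kappa}\|\mathbb P)$ over one of these families.

**Definition 3.1 ($m$-convexity).** For $m\in\mathbb R$, a function $V:\mathcal X\to\mathbb R$ is *$m$-convex* if $s\mapsto V(\gamma(s))-ms^2/2$ is convex along every unit-speed geodesic $\gamma$. For smooth $V$, this means $\nabla^2V\succeq m$.

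> **Conditions**
>
> (1) The target $\mathbb P\propto e^{-V}$ is invariant under a group $\mathcal G$ of isometries.
>
> (2) The potential $V$ is $m$-convex.
>
> (3) If $\mathcal X=\mathbb H^n$, then $m>0$ and $V$ grows at most exponentially in the distance from a point.

Suppose that $(\nu,\kappa)$ is a minimiser and that $g\in\mathcal G$ moves $\nu$. Put $t=\frac12\operatorname{dist}(\nu,g\nu)>0$. We call the perpendicular bisector of $\nu$ and $g\nu$ the *mirror*, and let $y$ be the signed distance to it, with $y(\nu)=t$. Let $\bar V$ be the average of $V$ and its reflection in the mirror. Let $a(r)$ be the mean of $\bar V$ over the geodesic sphere of radius $r$ about $\nu$.

Define
$$
\varphi(r)=\begin{cases}\kappa\, q(r)\displaystyle\int_0^1e^{-\kappa(1-v)\cos r}v^{n-1}\,dv&\text{on }\mathbb S^n,\\[2ex]
(\cosh r)^{-n}\displaystyle\int_r^\infty|q'(\rho)|\cosh^{n-1}\rho\,d\rho&\text{on }\mathbb H^n,\end{cases}
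\qquad \xi(r)=\frac{\varphi(r)\operatorname{sn}r}{q(r)}.
$$
The weight $\varphi$ is positive and strictly decreasing. A point with $y>0$ is closer to $\nu$ than its reflection is. Hence
$$
\int\varphi B\ge0\quad\text{if $B$ is odd under the reflection and $B\ge0$ on $\{y>0\}$,}\tag{1}
$$
with strict inequality if $B>0$ there. The next two lemmas, proved in Appendix A, use optimality in location and in concentration. Expectations are under $\mathbb Q_{\nu,\kappa}$.

**Lemma 3.2 (Location).** Under Conditions (1)–(3),
$$-K\operatorname{sn}(t)\,\mathbb E[\xi a']\ \ge\ m\int\varphi\,y\operatorname{cs}y .$$

**Lemma 3.3 (Concentration).** Assume Conditions (1)–(3). On $\mathbb H^n$, $\mathbb E[\xi a']\le n\,\mathbb E[\xi\coth r]$. On $\mathbb S^n$, if $m\ge-n$, then $\mathbb E[\xi a']\ge n\,\mathbb E[\xi\cot r]$.

**Theorem 3.4 (Recovery without uniqueness).** Assume Conditions (1)–(3). If $m\ge-nK$, then every minimiser is $\mathcal G$-invariant. On $\mathbb H^n$, for any $m>0$, every minimiser and every $g\in\mathcal G$ satisfy
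$$mt\le n\tanh t,\qquad t=\tfrac12\operatorname{dist}(\nu,g\nu).$$

**Proof.** Suppose $t>0$. In suitable polar coordinates $(r,\theta)$ about $\nu$,
$$\operatorname{sn}y=\operatorname{sn}t\,\operatorname{cs}r+\operatorname{cs}t\,\operatorname{sn}r\;\theta_1.\tag{2}$$

On $\mathbb S^n$ we may take $m=-n$. Apply Lemma 3.2, then (1) with $B=\sin y-y\cos y$, then (2):
$$\sin t\,\mathbb E[\xi a']\le n\int\varphi\,y\cos y<n\int\varphi\sin y=n\sin t\,\mathbb E[\xi\cot r].$$
This contradicts Lemma 3.3.

On $\mathbb H^n$, write $y\cosh y=F(\sinh y)$. The function $F$ is odd, and $F'(\sinh y)=1+y\tanh y$ increases with $|y|$. So $F(\mu+z)+F(\mu-z)\ge2F(\mu)$ and $F(\lambda\mu)\ge\lambda F(\mu)$ for $\mu\ge0$, $z\in\mathbb R$ and $\lambda\ge1$. By (2), the mean of $y\cosh y$ over $\theta$ is therefore at least $F(\sinh t\cosh r)\ge t\cosh t\cosh r$. The two lemmas give
$$mt\cosh t\;\mathbb E[\xi\coth r]\le\sinh t\;\mathbb E[\xi a']\le n\sinh t\;\mathbb E[\xi\coth r].$$
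Thus $mt\le n\tanh t$, which is impossible for $t>0$ when $m\ge n$. ∎

The rest of the paper shows how far this theorem can be improved.

## 4 The sphere: limits of recovery in the von Mises–Fisher family

Here potentials are $(-m)$-convex with $m>0$, so a larger $m$ admits more targets. Theorem 3.4 covers $m\le n$. For general groups, little more is true.

**Proposition 4.1.** Let $m>n+2+1/n$. There is a target with $(-m)$-convex potential, invariant under $\operatorname{diag}(1,-1,\dots,-1)$ and with mean direction $e_0$, for which minimisers exist and none has $\nu=\pm e_0$.

Now suppose the target is *rotationally symmetric* about $u$, meaning that $V$ depends only on $u^\top x$. This is the setting of Corollary 5.3 of Marks et al. The statistic is the axis $\operatorname{span}(u)$, and it is recovered when $\nu=\pm u$. Write $y=\arcsin(u^\top x)$ for the latitude, let $\mathbb E_0$ denote the uniform average, and put
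$$\overline m_n=\frac{n}{\mathbb E_0\big[(\frac\pi2-|y|)\,|\sin y|\cos y\big]}.$$
Under the uniform law, $\sqrt n\,y$ converges to a standard normal with all its moments. Hence $\overline m_n\sim\sqrt{2/\pi}\,n^{3/2}$.

**Theorem 4.2 (Threshold for axis recovery).**

(i) Let $n\ge2$ and $m>\overline m_n$. The potential
$$V(x)=-\tfrac m2\operatorname{dist}(x,\{u,-u\})^2$$
is rotationally symmetric and $(-m)$-convex. Minimisers exist, and every minimiser has $\nu\perp u$.

(ii) For every $\varepsilon>0$, the following holds for all large $n$. If $V$ is rotationally symmetric about $u$ and $(-m)$-convex, with
$$m\le(1-\varepsilon)\sqrt{2/\pi}\,n^{3/2},$$
then every stationary point of $\mathcal L$ has $\nu=\pm u$.

Both results are proved in Appendix B. Across the threshold, the worst-case angle between the true and estimated axes goes from $0$ to its largest possible value, $\pi/2$.

**Remark 4.3.** Uniqueness fails much earlier than axis recovery. For $m>n+2+1/n$, the potential $-\frac m2y^2$ has minimisers by Appendix B.1, and they come in antipodal pairs. The corollary of Marks et al. does not apply to this target, but Theorem 4.2(ii) does until $m$ is of order $n^{3/2}$.

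## 5 Hyperbolic space: exact error under even symmetry

A target on $\mathbb H^n$ is *even* about $o=e_0$ if it is invariant under $x\mapsto(x_0,-x_1,\dots,-x_n)$. The Fréchet mean of a distribution is the unique minimiser of $z\mapsto\mathbb E\operatorname{dist}(z,X)^2$. It commutes with isometries, so it equals $o$ for an even target and $\nu$ for $\mathbb Q_{\nu,\kappa}$. All three structural conditions of Marks et al. hold, and a unique minimiser would recover the mean.

Let $t^\star(m,n)$ be the largest root of $mt=n\tanh t$. This is the Curie–Weiss equation, and $t^\star>0$ exactly when $m<n$.

**Theorem 5.1 (Worst-case error of the mean).** Fix $n\ge2$, $m>0$ and any of the three hyperbolic families. Minimisers exist for every even target satisfying Conditions (2) and (3), and they obey
$$\operatorname{dist}(o,\nu)\le t^\star(m,n).$$
Conversely, for every $\varepsilon>0$ there are an even integer $p\ge2$ and $L>0$ such that
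$$V(x)=\frac m2\operatorname{dist}(o,x)^2+L\,\frac{x_n^{\,p}}{x_0^{\,p-1}}\tag{3}$$
defines such a target, and every minimiser obeys $\operatorname{dist}(o,\nu)\ge t^\star(m,n)-\varepsilon$.

The proof is in Appendix C. The second term of (3) confines the target to a thin layer whose width at distance $t$ from $o$ is proportional to $(\cosh t)^{1-1/p}$. By moving a distance $t$, an isotropic approximation can widen by this factor. It gains nearly $n\log\cosh t$ in entropy and pays $mt^2/2$ in energy.

**Remark 5.2.** Since $t^\star\sim n/m$ as $m\to0$, log-concavity and evenness give no bound on the error. For $n-1<m<n$, the target satisfies the curvature condition $\nabla^2V+\mathrm{Ric}\succeq m-n+1>0$ of Bakry and Émery (1985). That condition therefore does not guarantee recovery either.

## 6 Discussion

On the sphere and on hyperbolic space, a convexity bound can replace the uniqueness hypothesis of Marks et al., but only up to a threshold that depends on the curvature and the statistic. We found the threshold exactly on hyperbolic space, to leading order for the spherical axis, and to within $2+1/n$ for general groups on the sphere. The exact finite-dimensional thresholds on the sphere remain open. Our proofs use the reverse KL divergence and the isotropy of the family, and they do not settle other divergences or anisotropic families.

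## A Additional material for Section 3

An $m$-convex function is locally Lipschitz. On $\mathbb H^n$, convexity and Condition (3) make $|\nabla V|$ grow at most exponentially, while $q$, $\varphi$ and their derivatives decay faster than every exponential. This justifies the differentiations and integrations by parts below.

### A.1 Proof of Lemma 3.2

Up to a constant, the objective for $\bar V$ at any location is the average of the objectives for $V$ at that location and at its reflection. The reflection of $\nu$ is $g\nu$, and $(g\nu,\kappa)$ is also a minimiser for $V$. Hence $(\nu,\kappa)$ is a minimiser for $\bar V$, which is again $m$-convex.

Take ambient coordinates with $\nu=e_0$, so that $x_0=\operatorname{cs}r$ and $x_1=\theta_1\operatorname{sn}r$, and so that (2) holds. Then $\Delta x_1=-nKx_1$ and $\nabla x_0=-K\operatorname{sn}(r)\,\partial_r$. Differentiating the definition of $\varphi$ gives $\varphi'\operatorname{cs}r-nK\varphi\operatorname{sn}r=q'$. Therefore
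$$\operatorname{div}(\varphi\nabla x_1)=q'\theta_1 .$$
Stationarity in $\nu$ says that $\int\bar Vq'\theta_1=0$, so $\int\varphi\langle\nabla\bar V,\nabla x_1\rangle=0$. By (2),
$$\int\varphi\operatorname{cs}(y)\,\partial_y\bar V=\int\varphi\langle\nabla\bar V,\nabla\operatorname{sn}y\rangle=\operatorname{sn}t\int\varphi\langle\nabla\bar V,\nabla x_0\rangle=-K\operatorname{sn}(t)\,\mathbb E[\xi a'].$$
The gradient lines of $y$ are geodesics perpendicular to the mirror. Along each of them, $\bar V-my^2/2$ is even and convex. So (1) applies to $B=\operatorname{cs}(y)(\partial_y\bar V-my)$, which proves the lemma. ∎

### A.2 Proof of Lemma 3.3

**The scale field.** For each family there is a function $\zeta(r)>0$ such that $\partial_\kappa q$ is a positive constant multiple of $\operatorname{div}(q\zeta\partial_r)$. For the wrapped normal, $\zeta=r$. The other families have $w=\kappa T$ with $T$ increasing, and
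$$\zeta(r)=\frac1{q(r)\operatorname{sn}^{n-1}r}\int_0^r(\mathbb ET-T)\,q\,\operatorname{sn}^{n-1}.$$
Stationarity in $\kappa$ for $\bar V$ gives $\mathbb E[\zeta a']=\mathbb E[\zeta w']=\mathbb E[\operatorname{div}(\zeta\partial_r)]$. With $b=a'-n\operatorname{cs}/\operatorname{sn}$, this reads
$$\mathbb E[\zeta b]=\mathbb E\big[\operatorname{sn}r\,(\zeta/\operatorname{sn})'\big].\tag{4}$$

We prove below that *$\zeta/\operatorname{sn}$ and $\xi/\zeta$ are both nondecreasing on $\mathbb S^n$, and both nonincreasing on $\mathbb H^n$.* This implies the lemma. Indeed, $a'-mr$ is nondecreasing, so $b$ is increasing. On the sphere this uses $m\ge-n$ and $(-\cot r)'\ge1$. Moreover, $b$ runs from $-\infty$ to $+\infty$. Let $c>0$ be the value of $\xi/\zeta$ where $b$ changes sign. Then $K(\xi-c\zeta)b\ge0$ pointwise, and (4) gives $K\,\mathbb E[\xi b]\ge cK\,\mathbb E[\zeta b]\ge0$.

**A comparison principle.** We count sign changes, in the manner of Karlin and Novikoff (1963). Suppose $w=\kappa T$, and put
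$$Af=-q^{-1}\operatorname{div}(qf\partial_r)=w'f-f'-(n-1)f\operatorname{cs}/\operatorname{sn}.$$
Then $A\zeta=T-\mathbb ET$. Let $f>0$ be smooth, of at most exponential growth. *If $Af$ is convex in $T$, then $\zeta/f$ is nonincreasing. If $Af$ is concave in $T$, then $\zeta/f$ is nondecreasing.*

To see this, let $c>0$ and $D=q\operatorname{sn}^{n-1}(\zeta-cf)$. The function $D$ vanishes at both ends of the range of $r$, and $D'$ has the sign of $cAf-T+\mathbb ET$. If $\zeta/f$ were below $c$ at one point and above $c$ at a later one, then $D'$ would take the signs $-,+,-$ in that order. This is impossible when $Af$ is convex in $T$. The concave case is symmetric.

**The sphere.** Put $C=\cos r=-T$. Then $A(\sin r)=\kappa(1-C^2)-nC$ is concave. As a function of $C$, the weight satisfies $C\varphi_C+n\varphi=\kappa q$. Hence
$$A\xi=\frac{(1-C^2)\varphi_C-nC\varphi}{q}=\kappa^2\int_0^1e^{-\kappa(1-v)C}v^n\,dv-\kappa C,$$
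which is convex. Both monotonicity claims follow.

**Hyperbolic space.** We first show that $\zeta/\sinh$ is nonincreasing and $\zeta/\tanh$ is nondecreasing.

- For the wrapped normal, this is immediate from $\zeta=r$.
- For the vMF family, put $C=\cosh r$. Then $A(\sinh r)=\kappa(C^2-1)-nC$ is convex, and $A(\tanh r)=\kappa(C-C^{-1})-C^{-2}-(n-1)$ is concave.
- For the Riemannian normal, $A(r)=\kappa r^2-1-(n-1)r\coth r$ and $A(\tanh r)=\kappa r\tanh r-\operatorname{sech}^2r-(n-1)$. With $c_j=(j-\frac12)\pi$,
$$r\coth r=1+\sum_{j\ge1}\frac{2r^2}{r^2+\pi^2j^2},\qquad r\tanh r=\sum_{j\ge1}\frac{2r^2}{r^2+c_j^2},\qquad \operatorname{sech}^2r=\prod_{j\ge1}\Big(1+\frac{r^2}{c_j^2}\Big)^{-2}.$$
The first two are concave in $r^2$, and the third is log-convex in $r^2$. So $A(r)$ is convex in $T$ and $A(\tanh r)$ is concave in $T$. It remains to note that $r/\sinh r$ is decreasing.

It now suffices to show that $\xi/\tanh$ is nonincreasing. Write $w(r)=\hat w(\ell)$ with $\ell=\log\cosh r$. Integration by parts gives
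$$\frac{\xi(r)}{\tanh r}=1+(n-1)\int_0^\infty e^{(n-1)v-\hat w(\ell+v)+\hat w(\ell)}\,dv.$$
This is nonincreasing if $\hat w$ is convex, that is, if $w'\coth r$ is nondecreasing. That is clear for the vMF and Riemannian normal families. For the wrapped normal, we also need $(\coth r-1/r)\coth r$ to be nondecreasing. Its derivative has the sign of $\sinh^2r+r\tanh r-2r^2$. This is nonnegative because $\sinh^2r\ge r^2+r^4/3$ and $\tanh r\ge r-r^3/3$. ∎

## B Additional material for Section 4

Use the natural parameter $\eta=\kappa\nu\in\mathbb R^{n+1}$, and let $\mathbb Q_0$ be uniform. Up to a constant,
$$\mathcal L(\eta)=\mathbb E_\eta V+\mathrm{KL}(\mathbb Q_\eta\|\mathbb Q_0),\qquad\nabla\mathcal L(\eta)=\operatorname{Cov}_\eta(V+\eta^\top x,\,x).$$
The KL term increases strictly to infinity with $|\eta|$, and $V$ is bounded. So $\mathcal L$ attains its minimum over $\mathbb R^{n+1}$. Minimisers with $\kappa>0$ therefore exist whenever $0$ is not a local minimum.

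Suppose $V$ is an even function of a latitude $y=\arcsin(u^\top x)$. Since $\Delta\sin^2y=2-2(n+1)\sin^2y$, integration by parts gives $\operatorname{Cov}_0(V,\sin^2y)=I/(n+1)$, where $I=\mathbb E_0[\partial_yV\sin y\cos y]$. For a unit vector $e\perp u$ we have $\mathbb E_0[(e^\top x)^2\mid y]=\cos^2y/n$. Taylor expansion at $0$ now gives
$$\mathcal L(\alpha u+\beta e)-\mathcal L(0)=\frac{(1+I)\alpha^2+(1-I/n)\beta^2}{2(n+1)}+o(\alpha^2+\beta^2).\tag{5}$$

We write $M(z)$ for the mean of $e^{z\theta_1}$ over uniform $\theta\in\mathbb S^{n-1}$. It is even and increasing in $|z|$.

### B.1 Proof of Proposition 4.1

Choose $m'$ with $(n+1)^2/n<m'<m$. Let $y=\arcsin x_1$ and $V_0=-m'y^2/2$. Away from $\pm e_1$, the Hessian of $V_0$ has eigenvalues $-m'$ and $m'y\tan y\ge0$. Along a geodesic through $\pm e_1$, $V_0$ has a convex corner. So $V_0$ is $(-m')$-convex.

The uniform law of $y$ has density proportional to $\cos^{n-1}y$, so integration by parts gives $\mathbb E_0[y\sin y\cos y]=n/(n+1)^2$. Thus $I<-1$, and (5) gives $\min\mathcal L<\mathcal L(0)$.

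Under $\eta=\alpha e_0$, the law of $x_1$ is its uniform marginal reweighted by $M(\alpha\sqrt{1-x_1^2})$. Both this weight and $V_0$ are nonincreasing in $|x_1|$. Hence $\mathcal L(\alpha e_0)\ge\mathcal L(0)$ for every $\alpha$.

Now let $V=V_0-\lambda x_0$ with $0<\lambda\le m-m'$. This potential is $(-m)$-convex and has the stated symmetry, and its target has mean direction $e_0$. The objective changes by at most $\lambda$. So for small $\lambda$, its minimum is not attained on $\mathbb Re_0$. ∎

### B.2 Proof of Theorem 4.2(i)

The potential is the larger of the two functions $-\frac m2\operatorname{dist}(x,\pm u)^2$. Each is smooth, with Hessian at least $-m$, near the closed hemisphere on which it is the larger. So $V$ is $(-m)$-convex.

Since $V=-\frac m2(\frac\pi2-|y|)^2$, we have $I=nm/\overline m_n>n$. By (5), minimisers exist.

The law of $|u^\top x|$ under $\alpha u+\beta e$ is its law under $\beta e$, reweighted by $\cosh(\alpha u^\top x)$. As $V$ increases with $|u^\top x|$, replacing a nonzero $\alpha$ by $0$ does not increase $\mathbb E_\eta V$. It strictly decreases the KL term. So every minimiser has $\alpha=0$. ∎

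### B.3 Proof of Theorem 4.2(ii)

Take any sequence $n\to\infty$ of $(-m)$-convex rotationally symmetric potentials with off-axis stationary points $\eta=\alpha u+\beta e$, where $\beta>0$ and $e\perp u$. The quantities $m>0$, $\alpha$ and $\beta$ may depend on $n$ arbitrarily. It suffices to prove that $m\ge(1-o(1))\sqrt{2/\pi}\,n^{3/2}$.

Put $k=n-2$, $s=u^\top x$ and $R=\sqrt{1-s^2}$, and write $V=v(s)$. Under $\mathbb Q_\eta$, let $Z=\beta e^\top x$ and $G(s)=\mathbb E[Z\mid s]$. A tilde denotes the residual after least-squares regression on $1$ and $s$. Stationarity gives $\operatorname{Cov}(v+\alpha s+Z,\tilde Z)=0$. Therefore
$$\mathbb E\operatorname{Var}(Z\mid s)\le\operatorname{Var}\tilde Z=-\mathbb E[v\tilde G].\tag{6}$$

**Step 1: product formulas.** The density of $s$ is proportional to $e^{-\Phi(s)}=e^{\alpha s}R^kM(\beta R)$. We have
$$M(z)=\Gamma(n/2)(2/z)^{n/2-1}I_{n/2-1}(z)=\prod_i(1+z^2/j_i^2),$$
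where $j_i$ are the positive zeros of the Bessel function of order $n/2-1$ (Watson, 1944, §15.41). Set
$$b_i^2=1+j_i^2/\beta^2,\qquad\omega_i=\frac{1-s^2}{b_i^2-s^2}\in(0,1),\qquad\tau=\frac{s^2}{R^2}.$$
At $z=\beta R$, we have $G=z(\log M)'$ and $\operatorname{Var}(Z\mid s)=z^2(\log M)''$. Hence
$$G=\sum2\omega_i,\qquad\operatorname{Var}(Z\mid s)=\sum2\omega_i(1-2\omega_i).$$
Differentiating in $s$ gives
$$\Phi''=\sum_\pm\Big[\frac{k/2}{(1\pm s)^2}+\sum_i\frac1{(b_i\pm s)^2}\Big],\qquad-G''=\sum_\pm\sum_i\frac{2(b_i^2-1)}{b_i(b_i\pm s)^3}.\tag{7}$$
Equivalently,
$$R^2\Phi''=k(1+2\tau)+\sum2\omega_i(1+2\tau\omega_i),\qquad\tfrac12R^2|G''|=\sum2\omega_i(1-\omega_i)(1+4\tau\omega_i).\tag{8}$$

**Step 2: using convexity.** Define
$$J(c)=-\mathbb E[(s-c)_+\tilde G]=-\mathbb E[(c-s)_+\tilde G].$$
Then $J''$ is $-\tilde G$ times the density of $s$, and $J=J'=0$ at $\pm1$. The function $\tilde G$ is strictly concave and orthogonal to affine functions, so its signs are $-,+,-$. Thus $J$ is convex, then concave, then convex, and it follows that $J\ge0$.

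The function $f(\rho)=v(\cos\rho)$ is $(-m)$-convex and even about both $0$ and $\pi$. So $f'(0+)\ge0\ge f'(\pi-)$. Consequently $f'=m(\pi N-\rho)$ on $(0,\pi)$, where $N$ is nondecreasing with values in $[0,1]$. In the sense of measures,
$$v''\sin^2\rho=f''-f'\cot\rho=m\pi N'-m\big[N\psi(\pi-\rho)+(1-N)\psi(\rho)\big]\le m\pi N',$$
where $\psi(\rho)=1-\rho\cot\rho\ge0$. Now integrate by parts twice. The boundary terms vanish because $v'=O(1/R)$ and $J=O(R^4)$. Since $|ds|=\sin\rho\,d\rho$, we obtain
$$-\mathbb E[v\tilde G]=\int J\,dv'\le m\pi\sup_{|c|<1}\frac{J(c)}{\sqrt{1-c^2}}.\tag{9}$$

**Step 3: two pointwise bounds.** Put
$$\chi=\frac Gk,\qquad\bar\omega=\frac{\sum2\omega_i^2}{G},\qquad W=\sum2\omega_i(1-\omega_i)=G(1-\bar\omega),\qquad\Lambda=\frac{|G''|}{2R(\Phi'')^{3/2}}.$$
We claim that, for every $s\in(-1,1)$,
$$k^{3/2}\Lambda\le\frac W{1+\chi}\le\operatorname{Var}(Z\mid s).\tag{10}$$

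Condition on $s$. Then $Z=z\vartheta$, where $\vartheta$ has density proportional to $e^{z\vartheta}(1-\vartheta^2)^{(n-3)/2}$. With $B=z(1-\vartheta^2)-(n-1)\vartheta$, integration by parts gives $\mathbb E[hB]=-\mathbb E[(1-\vartheta^2)h']$ for polynomials $h$. Write $E=\mathbb E(1-\vartheta^2)$. Taking $h=1,\vartheta,B$ in turn yields
$$z^2E=(n-1)G,\qquad\operatorname{Cov}(\vartheta,B)=-E,\qquad\mathbb EB^2\le E\,(n-1+2G).$$
The last bound uses $\operatorname{Cov}(\vartheta,\vartheta^2)\ge0$. This holds because $\mathbb E[\vartheta\mid|\vartheta|]=|\vartheta|\tanh(z|\vartheta|)$ is increasing in $|\vartheta|$. By Cauchy–Schwarz,
$$G(1-2\bar\omega)=\operatorname{Var}(Z\mid s)\ge\frac{(n-1)G}{n-1+2G}\ge\frac G{1+2\chi}.$$
So $\bar\omega\le\chi/(1+2\chi)<1/2$. Hence $(1-2\bar\omega)/(1-\bar\omega)\ge1/(1+\chi)$, which is the second inequality in (10).

For the first, Chebyshev's sum inequality with weights $\omega_i$ gives $\sum2\omega_i^2(1-\omega_i)\le\bar\omega W$. By (8),
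$$k^{3/2}\Lambda\le\frac{W(1+4\tau\bar\omega)}{[1+\chi+2\tau(1+\bar\omega\chi)]^{3/2}}.$$
By convexity of $x^{3/2}$, the denominator is at least $1+\chi+3\tau(1+\bar\omega\chi)\sqrt{1+\chi}$. Also $3(1+\bar\omega\chi)\ge4\bar\omega(1+\chi/2)\ge4\bar\omega\sqrt{1+\chi}$. So the denominator is at least $(1+\chi)(1+4\tau\bar\omega)$, which proves (10).

**Step 4: a Gaussian limit.** Let $s_0$ minimise $\Phi$, and put $\delta=\Phi''(s_0)^{-1/2}$ and $Y=(s-s_0)/\delta$. By (7), $\delta\le\sqrt{2/k}\,(1-|s_0|)$. For every real $b$ with $|b|\ge1$,
$$\Big|\frac{b-s}{b-s_0}-1\Big|\le\sqrt{2/k}\,|Y|,\qquad\frac{b-s}{b-s_0}\ge\ell(s):=\min\Big\{\frac{1-s}{1-s_0},\frac{1+s}{1+s_0}\Big\}.$$
Each of $\Phi''$, $|G''|$, $G$, $W$ and $R^2$ is a sum of positive terms. Each term is a constant times a product of at most six factors $(b-s)^{\pm1}$. So the ratio of each of these functions to its value at $s_0$ tends to $1$, uniformly for bounded $Y$. In particular, $\Phi(s)-\Phi(s_0)\to Y^2/2$.

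For the tails, convexity gives $\Phi(s)-\Phi(s_0)\ge(|Y|-1)/3$ for large $n$. Also $\Phi+\frac k2\log(1\pm s)$ is convex and $\Phi'(s_0)=0$, so $\Phi(s)-\Phi(s_0)\ge\frac k2(\ell-1-\log\ell)$. Averaging these two bounds gives, for large $n$,
$$\ell^{-4}e^{-(\Phi(s)-\Phi(s_0))}\le Ce^{-|Y|/6},\tag{11}$$
where $C$ denotes an absolute constant. Thus $Y$ converges to a standard normal, and (10) gives
$$\mathbb E\operatorname{Var}(Z\mid s)\ge(1-o(1))\,k^{3/2}\Lambda(s_0).\tag{12}$$

Next, let
$$h=\frac{2\,[G(s)-G(s_0)-G'(s_0)(s-s_0)]}{\delta^2G''(s_0)}.$$
Then $h\to Y^2$ locally uniformly, and $0\le h\le Y^2\ell^{-3}$ by (7). By (11), the regression coefficients of $h$ on $1$ and $Y$ converge. So $\tilde h\to Y^2-1$ and $|\tilde h|\le C(1+Y^2)\ell^{-3}$. For $c=s_0+\delta\lambda$,
$$\frac{J(c)}{R(c)}=\Lambda(s_0)\frac{R(s_0)}{R(c)}\,\mathbb E[(Y-\lambda)_+\tilde h]=\Lambda(s_0)\frac{R(s_0)}{R(c)}\,\mathbb E[(\lambda-Y)_+\tilde h].$$
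Uniformly for bounded $\lambda$, the factor multiplying $\Lambda(s_0)$ tends to the standard Gaussian mean of $(Y-\lambda)_+(Y^2-1)$. That mean is $e^{-\lambda^2/2}/\sqrt{2\pi}$.

For large $|\lambda|$, use the first formula if $\lambda>0$ and the second if $\lambda<0$. On the range of integration, $R(s_0)/R(c)\le1/\ell(c)\le1/\ell(s)$. The factor is then at most $\mathbb E[\ell^{-1}|Y\tilde h|;\,|Y|>|\lambda|]$, which is uniformly small by (11). Therefore
$$\sup_{|c|<1}\frac{J(c)}{R(c)}=(1+o(1))\frac{\Lambda(s_0)}{\sqrt{2\pi}}.\tag{13}$$

Combining (6), (9), (12) and (13) gives $(1-o(1))\,k^{3/2}\le m\sqrt{\pi/2}$, as required. ∎

## C Additional material for Section 5

### C.1 Existence of minimisers and the upper bound

Put $\sigma=\kappa^{-1/2}$, let $X\sim\mathbb Q_{\nu,\kappa}$, and let $H_\sigma$ be the entropy of $X$. Up to a constant, $\mathcal L=\mathbb EV(X)-H_\sigma$.

For all three families, $w(\sigma\rho)\ge\rho^2/2$, and $w(\sigma\rho)\to\rho^2/2$ as $\sigma\to0$. The volume factor $(\sinh(\sigma\rho)/\sigma\rho)^{n-1}$ tends to $1$, and it is at most $e^{(n-1)\rho}$ for $\sigma\le1$. By dominated convergence, $\sigma^{-1}\exp_\nu^{-1}X$ converges to a standard Gaussian with bounded exponential moments, and
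$$H_\sigma=n\log\sigma+c_n+o(1)\tag{14}$$
for a constant $c_n$. As $\sigma\to\infty$, we have $r\to\infty$ in probability.

Strong convexity of the squared distance, together with isotropy, gives the first bound below. Gibbs' inequality gives the second, for every $\lambda>0$:
$$\mathbb E\operatorname{dist}(o,X)^2\ge\operatorname{dist}(o,\nu)^2+\mathbb Er^2,\qquad H_\sigma\le\lambda\,\mathbb Er^2+\log\int e^{-\lambda r^2}.\tag{15}$$
An even $m$-convex potential satisfies $V\ge V(o)+\frac m2\operatorname{dist}(o,\cdot)^2$. By (14) and (15) with $\lambda=m/4$, the continuous function $\mathcal L$ tends to infinity as $(\nu,\sigma)$ leaves compact sets. So minimisers exist.

The even symmetry moves $\nu$ by $2\operatorname{dist}(o,\nu)$. The upper bound in Theorem 5.1 therefore follows from Theorem 3.4.

### C.2 The matching example

Fix an even $p\ge2$. The function $U(x)=x_n^p/x_0^{p-1}$ is convex and $1$-homogeneous on $\{x_0>0\}\subset\mathbb R^{n+1}$. Unit-speed geodesics of $\mathbb H^n$ satisfy $\gamma''=\gamma$, so
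$$(U\circ\gamma)''=D^2U(\gamma',\gamma')+U(\gamma)\ge0.$$
Hence (3) is smooth, even and $m$-convex, and it has at most exponential growth.

We let $L\to\infty$, and write
$$t=\operatorname{dist}(o,\nu),\qquad s=L^{1/p}\sigma,\qquad b=L^{1/p}\nu_n,\qquad\hat{\mathcal L}=\mathbb EV(X)-H_\sigma-\tfrac np\log L+c_n.$$
We have $X=\nu\cosh r+\theta\sinh r$, where $\theta$ is a uniform unit tangent vector at $\nu$, independent of $r$. Its ambient coordinate $\theta_n$ is distributed as $\sqrt{1+\nu_n^2}$ times a coordinate of a uniform point of $\mathbb S^{n-1}$. If $(t,s,b)$ converges with a positive limit for $s$, then the Gaussian limit of Appendix C.1 gives
$$\hat{\mathcal L}\to\frac m2t^2+\frac{\mathbb E(b+sZ)^p}{\cosh^{p-1}t}-n\log s,\qquad Z\sim\mathcal N(0,1).\tag{16}$$
Every triple $(t,s,0)$ is such a limit. In particular, $\hat{\mathcal L}$ is bounded above at minimisers.

We next show that $(t,s,b)$ stays in a compact set at minimisers. Put $\tau_\sigma=\mathbb E\sinh r/\mathbb E\cosh r$. We have $\mathbb EX_0=\cosh t\;\mathbb E\cosh r$. By symmetry of $\theta$, we also have $\mathbb E|X_n|\ge\max(|\nu_n|,c\tau_\sigma)\,\mathbb E\cosh r$ for some $c=c(n)>0$. Jensen's inequality gives $\mathbb EU(X)\ge(\mathbb E|X_n|)^p/(\mathbb EX_0)^{p-1}$. Together with (15), this yields
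$$\mathbb EV(X)-H_\sigma\ge\frac m2t^2+\Big[\frac m2\mathbb Er^2-H_\sigma\Big]+L\Big(\frac{\max(|\nu_n|,c\tau_\sigma)}{\cosh t}\Big)^p.\tag{17}$$
The square bracket is bounded below by (15). At a minimiser, the left side is at most $O(\log L)$. So $t=O(\sqrt{\log L})$, and then $\tau_\sigma\to0$.

The function $\tau_\sigma$ is positive and continuous, and it tends to $1$ as $\sigma\to\infty$. Hence $\sigma\to0$, and then $c\tau_\sigma\ge c'\sigma$ for some $c'>0$. With $\varrho=s/\cosh t$, equations (14) and (17) give
$$\hat{\mathcal L}\ge\Big[\frac m2t^2-n\log\cosh t\Big]+\Big[\max\Big(\frac{|b|}{\cosh t},\,c'\varrho\Big)^p-n\log\varrho\Big]-o(1).$$
So $t$, $s$, $1/s$ and $|b|$ are bounded at minimisers.

By (16), every limit point of minimisers minimises the right side of (16). That expression is smallest at $b=0$. Minimising it over $s$ then leaves
$$\frac m2t^2-n\Big(1-\frac1p\Big)\log\cosh t+\text{const}.$$
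Its unique minimiser on $[0,\infty)$ is the largest root $t_p$ of $mt=n(1-1/p)\tanh t$. Hence $\operatorname{dist}(o,\nu)\to t_p$ as $L\to\infty$, uniformly over minimisers. Since $t_p\to t^\star(m,n)$ as $p\to\infty$, choosing first $p$ and then $L$ large proves Theorem 5.1. ∎
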